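# The Exact Trade-off Between Watermark Strength and Speculative Sampling Efficiency for Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarking and speculative sampling are now deployed together, but it is not known how much speed a watermark must cost. He et al. (2026) showed that maximal watermark strength is compatible with the maximal acceptance rate for a single draft token. We count calls to the target model instead, and optimize over all verification rules, all draft trees with $k$ leaves, and all unbiased watermarks that can be generated token by token. For accurate drafters, the trade-off curve is exactly
$$\text{strength}+\text{efficiency}=1 .$$
Here strength is the fraction of next-token diversity that the key removes, and efficiency is speed relative to the best unwatermarked sampler. The curve is attained by an explicit watermark built from positive stable variables, whose speed guarantee holds for every pair of models. We also find the exact curve when strength is measured by mutual information. Finally, we show that the trade-off disappears once the token-by-token requirement is dropped. Without any extra target calls, a detector that knows neither model can then recover asymptotically the full entropy of the text as evidence.

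## 1 Introduction

Providers of large language models (LLMs) increasingly need to identify the text that their models produce. A watermark makes this possible by correlating the sampled tokens with a secret key (Aaronson, 2023; Kuditipudi et al., 2024; Dathathri et al., 2024). It is unbiased if averaging over the key restores the model's distribution. Its strength is the amount of sampling randomness that the key takes over, and recent systems treat this amount as a tunable budget (Li et al., 2026; Sander et al., 2026).

The same providers use speculative sampling, in which a cheap draft model proposes tokens and the target model checks many of them in one call (Leviathan et al., 2023; Chen et al., 2023). Hu and Huang (2024a) proved that preserving a nontrivial watermark must lower the acceptance rate for some pair of models. He et al. (2026) introduced a quantitative notion of strength, posed the problem of finding the trade-off curve, and computed it within particular families of decoders. They then attained maximal strength and maximal acceptance together by making the acceptance coin pseudorandom.

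Two questions remain. First, speed is determined by the number of target calls, and verifying tokens one at a time does not minimize this number (Sun et al., 2025). What is the trade-off when both the watermark and the verifier are chosen optimally? Second, strength measures the evidence available to a detector that knows the models. How much of it can a detector that sees only the text and the key obtain at full speed? We answer both questions for accurate drafters.

**Contributions.**

- **Determining the trade-off.** Let $D$ be the KL divergence between the target and draft laws of the text, and let $h_k=1+\frac12+\dots+\frac1k$. With $k$ drafts per call, the minimum expected number of calls at relative strength $s<1$ is
$$(1+o(1))\,\frac{D}{(1-s)\,h_k}.$$
The lower bound holds for every draft model whose logits differ from the target's by small independent errors. It allows watermarks that use the drafter, so it covers pseudorandom acceptance. At maximal strength the slowdown is unbounded. We also obtain the exact curve for the strength measure of He et al.

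- **Identifying the optimal watermark.** The *stable watermark* multiplies diversity by exactly $1-s$ and the draft–target divergence by exactly $1/(1-s)$, for all distributions. No other decoder has both properties.

- **Removing the trade-off.** We watermark any sampler with independently sampled drafts without changing the law of its calls or its output. If it produces $\tau$ tokens per call, a model-agnostic detector obtains all but $O(\tau^{-1/2}\log\tau)$ nats per token of the entropy, for a fixed vocabulary and fixed $k$.

**Paper organization.** Section 2 defines the watermarks and samplers that we compare. Section 3 derives the trade-off curves, and Section 4 shows how to pass them. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2 Preliminaries

The vocabulary $\mathcal W$ has $V\ge2$ tokens, and a text is $w=w_{1:n}$. A context $v$ is a string of length less than $n$. A language model $P$ assigns a next-token distribution $P_v$ to each context. We write $P(y\mid v)$ for the probability of a continuation $y$. The target is $P$ and the drafter is $Q$. Logarithms are natural, and $\langle f,R\rangle=\sum_af(a)R(a)$. For a quantity $F_v$ attached to contexts, its expected total along the generated text is
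$$\mathbb E_{\rm tot}[F]=\mathbb E\sum_{t=1}^nF_{w_{<t}} .$$
As usual, we model pseudorandom variables as truly random.

**Causal watermarks.** A watermark maps the target $P$ and an independent key $\zeta$ to a language model $R$. It is *unbiased* if $\mathbb E_\zeta R(w)=P(w)$ for all $P$ and $w$.

**Definition 2.1 (Causal watermark).** A watermark is *causal* if $R_v$ depends on the target only through the distributions $P_u$ at prefixes $u$ of $v$, including $v$ itself. It may depend arbitrarily on $\zeta$ and $Q$.

Every watermark that can be generated from left to right, evaluating the target only on the text so far, is causal. This includes every *decoder* $R_v=\mathcal S(P_v,\zeta_v)$ with independent keys $\zeta_v$, such as Gumbel-max, SynthID and textGrain (Li et al., 2026). It also includes schemes that keep a state or consult the drafter.

**Speculative sampling.** We place no restriction on how drafts are chosen or verified.

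**Definition 2.2 (Sampler).** A *$k$-draft sampler* has free access to $Q$, $\zeta$ and private randomness. In one *call* it submits $k$ contexts and receives $P_u$ for every prefix $u$ of each. After $N$ adaptive calls it outputs a text. It *preserves* the watermark if, given $P$ and $\zeta$, this text has law $R$.

A call can therefore evaluate any draft tree with $k$ leaves, and the sampler may remember all earlier answers.

**The single-token trade-off.** The strength of He et al. (2026), summed along the text, is
$$\mathsf{WS}=\mathbb E_{\rm tot}[\mathrm{KL}(R\|P)]=\mathbb E_{\rm tot}[\mathrm{Ent}(P)]-\mathbb E_{\rm tot}[\mathrm{Ent}(R)].$$
Their Theorem 4.1 concerns token-by-token verification with a keyed acceptance coin and a degenerate unbiased decoder. It states that the output is unbiased and determined by the key, and that the draft token at $v$ is accepted with probability $1-\mathrm{TV}(P_v,Q_v)$. In our terms, this is a causal watermark of maximal strength together with a one-draft sampler that preserves it.

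## 3 The Exact Trade-off Curve

### 3.1 Quantification of Strength and Efficiency

The *diversity* of a distribution $R$ is $G(R)=1-\|R\|_2^2$, the probability that two independent draws differ.

**Definition 3.1 (Relative strength).** The relative strength of an unbiased watermark is
$$s=1-\frac{\mathbb E_{\rm tot}[G(R)]}{\mathbb E_{\rm tot}[G(P)]}=\frac{\mathbb E_{\rm tot}\|R-P\|_2^2}{\mathbb E_{\rm tot}[G(P)]}\in[0,1].$$

This is the quadratic analogue of $\mathsf{WS}/\mathbb E_{\rm tot}[\mathrm{Ent}(P)]$. Both are $0$ exactly when the key has no effect, and both are $1$ exactly when it determines the text. We begin with $s$ because its curve is the same for every model, and return to $\mathsf{WS}$ in Theorem 3.4.

A sampler that already knows the target needs no calls, so a lower bound requires some uncertainty about $P$.

**Definition 3.2 (Logit errors and efficiency).** Let $Q$ be any language model, and let
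$$P_v(a)\propto Q_v(a)\,e^{\sigma\varepsilon_v(a)}. \tag{1}$$
The vectors $\varepsilon_v\in[-b,b]^{\mathcal W}$ are independent, with mean zero and identity covariance. The sampler knows $\sigma$ and their laws. Expectations include these errors, and $D=\mathbb E\,\mathrm{KL}(P\|Q)$ is the expected divergence between the laws of the whole text. The *efficiency* of a $k$-draft sampler is
$$r=\frac{D}{h_k\,\mathbb EN}.$$
The *accurate-drafter limit* is any sequence of instances with $k$ and $b$ fixed, $\sigma\to0$ and $D\to\infty$.

The case $s=0$ of Corollary 3.1 shows that the best unwatermarked sampler has $r\to1$. Thus $r$ is speed relative to the unwatermarked optimum.

### 3.2 The Stable Watermark

Fix $\alpha\in(0,1]$. At each context, let the key be an independent vector of i.i.d. positive stable variables $(Z_a)_{a\in\mathcal W}$, with $\mathbb Ee^{-uZ_a}=e^{-u^\alpha}$. Each can be computed from two uniform variables (Kanter, 1975). The stable decoder is
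$$\mathcal S_\alpha(P,Z)(a)=\frac{P(a)^{1/\alpha}Z_a}{\sum_{a'}P(a')^{1/\alpha}Z_{a'}}. \tag{2}$$

The construction comes from the nested logit model. If $g$ is an independent standard Gumbel variable, then $\alpha\log Z_a+\alpha g$ is again standard Gumbel (Cardell, 1997). Sampling from (2) is therefore Gumbel-max sampling with the first summand keyed and the second private.

**Lemma 3.1.** For next-token distributions $P$ and $Q$, let $p=\mathcal S_\alpha(P,Z)$ and $q=\mathcal S_\alpha(Q,Z)$. Then
$$\mathbb Ep=P,\qquad \mathbb E\,G(p)=\alpha\,G(P),\qquad \mathbb E\,\mathrm{KL}(p\|q)=\mathrm{KL}(P\|Q)/\alpha .$$
For $a\sim p$, the mean of the score $\alpha\log Z_a$ exceeds its unwatermarked mean by at least $(1-\alpha)\mathrm{Ent}(P)$.

The last statement gives a detection score that requires neither model.

**Algorithm description.** Algorithm 1 samples from a language model $p$ using drafts from a model $q$. Step 2 is the block verification of Sun et al. (2025) and Hu and Huang (2024b). We add a label $U$, which lets us choose among several drafts without introducing bias.

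> **Algorithm 1** (Block verification with $k$ drafts and lookahead $K$).
>
> Repeat the steps below until the text has $n$ tokens. All probabilities are conditional on the current text. For a continuation $y$, let $\rho(y)$ be the minimum of $q(u)/p(u)$ over its prefixes $u$, including the empty one. Put $A(y)=p(y)\rho(y)$, with $A(y)=0$ if $p(y)=0$, and
> $$B(y,a)=\big(A(y)p(a\mid y)-q(ya)\big)_+,\qquad B(y)=\sum_aB(y,a).$$
>
> 1. Draw $k$ independent drafts from $q$, each of length $K$ or the remaining length if that is smaller. Obtain $p$ along them in one call.
> 2. Treat each draft $x$ independently.
>    - With probability $A(x)/q(x)$, propose $x$ with a label $U\sim\mathrm{Unif}(0,\rho(x))$.
>    - Otherwise scan its proper prefixes $y$ from longest to shortest, stopping at $y$ with probability $B(y)/(q(y)-A(y)+B(y))$. Draw $a$ with probability $B(y,a)/B(y)$, and propose $ya$ with $U\sim\mathrm{Unif}(\rho(ya),\rho(y))$.
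> 3. Append the proposal with the smallest label.

**Theorem 3.1 (Achievability for all models).** Let $P$ and $Q$ be arbitrary language models with $D=\mathrm{KL}(P\|Q)<\infty$, and let $s\in[0,1)$. The stable watermark with $\alpha=1-s$ is unbiased and causal, and has relative strength $s$. Algorithm 1, applied to the watermarked target and drafter, preserves it. For every $\delta\in(0,1)$,
$$\mathbb EN\le\frac1{h_k-\delta}\left(\frac D{1-s}+2\Big\lceil\frac nK\Big\rceil\log\frac{4k}\delta\right).$$

Theorem 3.1 does not assume (1). Its second term is negligible when $D$ is large and $K$ is much larger than $n/D$.

### 3.3 Trade-off Curves and Examples

Our main result is that no causal watermark and no sampler can improve the leading constant.

**Theorem 3.2 (Converse).** Assume (1). Consider an unbiased causal watermark of relative strength at least $s$, and a $k$-draft sampler that preserves it. There is a constant $C$, depending only on $k$, $b$ and $s$, such that the following hold for $\sigma\le1/C$.

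(a) If $s<1$, then $\displaystyle \mathbb EN\ge(1-C\sigma)\frac{D}{(1-s)h_k}-1$.

(b) If $s=1$, then $\displaystyle \mathbb EN\ge\frac{D}{C\sigma}-1$. Pseudorandom acceptance with lookahead $n$ attains $\mathbb EN\le CD/\sigma+1$.

The constant does not depend on the vocabulary, the length or the draft model. No continuity is required of the watermark. Averaging Theorem 3.1 over the errors, with $K=n$ and $\delta=1/D$, gives the matching upper bound.

**Corollary 3.1 (Trade-off curve).** In the accurate-drafter limit, for every $k\ge1$ and $s\in[0,1]$, the largest efficiency attainable with an unbiased causal watermark of relative strength at least $s$ is $r=1-s$.

**Interpretation at maximal strength.** Suppose the average diversity per token is bounded away from zero, so that $D$ is of order $n\sigma^2$. The best unwatermarked sampler then produces $\Theta(\sigma^{-2})$ tokens per call. At maximal strength, the best possible is $\Theta(\sigma^{-1})$. Pseudorandom acceptance matches ordinary token-by-token verification because that rule also produces only $O(\sigma^{-1})$ tokens per call.

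**Uniqueness.** The identities in Lemma 3.1 characterize the stable watermark.

**Theorem 3.3 (Uniqueness).** Let $\mathcal S$ be an unbiased decoder on distributions of full support, and let $\alpha\in(0,1]$. Suppose that
$$\mathbb E\,\mathrm{KL}\big(\mathcal S(P,\zeta)\,\|\,\mathcal S(Q,\zeta)\big)\le\mathrm{KL}(P\|Q)/\alpha\quad\text{for all }P,Q .$$
Then $\mathbb E\,G(\mathcal S(P,\zeta))\ge\alpha G(P)$ for every $P$. If equality holds for every $P$, the random maps $\mathcal S(\cdot,\zeta)$ and $\mathcal S_\alpha(\cdot,Z)$ have the same finite-dimensional distributions.

Allowing a different decoder for the drafter changes nothing, since the case $Q=P$ forces the two decoders to agree.

**The curve for mutual information.** For $\mathsf{WS}$, the curve depends on the model. Write $\Sigma(R)=\mathrm{diag}(R)-RR^\top$, regarded as an operator on vectors with zero sum. Let $\pi$ be a law on a finite set of next-token distributions of full support. For $r\in(0,1]$, define
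$$L(r)=\max\ \mathbb E\,\mathrm{KL}(R\|Q)\quad\text{s.t.}\quad\mathbb E\,\mathrm{tr}\big(\Sigma(Q)\,\bar\Sigma^{-1}\,\Sigma(Q)\big)\le\frac{\mathbb E\,G(Q)}r . \tag{3}$$
The maximum is over random pairs $(Q,R)$ with $Q\sim\pi$ and $\mathbb E[R\mid Q]=Q$. Here $\bar\Sigma=\mathbb E[\Sigma(R)\mid Q]$, and the trace is infinite if $\bar\Sigma$ is singular. This is a convex program in the law of $(Q,R)$.

**Theorem 3.4 (Curve for $\mathsf{WS}$).** Consider the accurate-drafter limit. Suppose the $Q_v$ lie in a fixed finite set of distributions of full support, and their expected frequencies along the text converge to $\pi$. Among unbiased causal watermarks preserved with limiting efficiency at least $r$, the largest limit of $\mathsf{WS}/n$ is $L(r)$. Moreover:

(a) $L(1)=0$, and $L(r)\ge(1-r)\,\mathbb E\,\mathrm{Ent}(Q)$.

(b) If $Q$ is uniform on $V$ tokens, the graph of $L$ is the polygonal line through the points
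$$\Big(\frac{1-1/j}{1-1/V},\ \log\frac Vj\Big),\qquad j=1,\dots,V .$$

For $V=2$, the bound in (a) is an equality. So in this limit, removing a given fraction of the entropy never needs to cost more than the same fraction of the speed, and in the worst case it costs exactly that.

## 4 Beyond the Trade-off Curve

### 4.1 Removing the Trade-off through Block Races

**Motivation.** A block verifier reads target probabilities at later positions before committing to an earlier token. If we watermark the drafts and verify them against the unwatermarked models, the resulting watermark is generally not causal, and Theorem 3.2 does not apply. Sander et al. (2026) use this arrangement with one Gumbel race per token. We show that racing blocks of tokens instead yields asymptotically all the evidence that any watermark can provide.

**Algorithm description.** A *base sampler* is an unwatermarked sampler with output law $P$ of the following form. In each call it draws $k$ independent drafts of prescribed lengths from $Q$, given the current text. It then appends a prefix of one draft and at most one further token. Token-by-token verification, block verification and Algorithm 1 with $(p,q)=(P,Q)$ are examples. Fix a block length $m$ dividing $n$.

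> **Algorithm 2** (Keyed block races).
>
> The key consists of independent $\mathrm{Exp}(1)$ variables $\zeta_{v,x}$, one for each block $x\in\mathcal W^m$ and each context $v$ whose length is a multiple of $m$. Run the base sampler, generating its drafts one after another, with one change.
>
> The first time any draft is extended at such a context $v$, its next $m$ tokens are
> $$\arg\min_x\ \zeta_{v,x}/Q(x\mid v),$$
> truncated if the draft ends sooner. All other choices use private randomness.

### 4.2 Detection under Block Races

An *e-value* is a function $e(w,\zeta)\ge0$ with $\mathbb E_\zeta e(w,\zeta)\le1$ for every fixed text $w$. Then $1/e$ is a valid $p$-value, and we call $\log e$ the evidence. For any unbiased watermark and any e-value, Jensen's inequality gives $\mathbb E\log\big(e\,P(w)/R(w)\big)\le0$. Hence
$$\mathbb E\log e\le\mathsf{WS}\le\mathbb E_{\rm tot}[\mathrm{Ent}(P)], \tag{4}$$
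even if the detector knows both models.

Our detector splits the text into blocks $x$ with preceding contexts $v$, and computes
$$e=\prod_{(v,x)}\varphi(\zeta_{v,x}),\qquad\varphi(u)=\frac12+\frac{\mathbf 1\{u\le1\}}{2u\,(1+\log(1/u))^2}. \tag{5}$$
The function $\varphi$ is a calibrator of the kind studied by Vovk and Wang (2021). The detector needs neither the models nor the positions of the calls.

**Theorem 4.1.** For arbitrary $P$ and $Q$ and any base sampler, Algorithm 2 has the following properties.

(a) **Unbiasedness and speed.** The joint law of the drafts, the number of calls and the text is that of the base sampler.

(b) **Validity.** The statistic (5) is an e-value.

(c) **Evidence.**
$$\frac{\mathbb E\log e}{n}\ge\frac{\mathbb E_{\rm tot}[\mathrm{Ent}(P)]}n-(k+1)\,m\log V\cdot\frac{\mathbb EN}n-\frac{1+\log(4Vm^2)}m .$$

Put $\tau=n/\mathbb EN$ and take $m=\lceil\sqrt\tau\,\rceil$. Leaving an incomplete last block unscored costs at most $m\log V$ more nats in total. For fixed $k$ and $V$, the gap to the ceiling (4) is then $O(\tau^{-1/2}\log\tau)$ per token.

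Now take Algorithm 1 as the base sampler in the setting of Theorem 3.4. The efficiency tends to $1$, and the evidence per token tends to the entropy. A causal watermark at the same efficiency yields vanishing evidence per token, by (4) and $L(1)=0$.

## 5 Conclusion

We determined what it costs to preserve a causal watermark under optimal speculative sampling with an accurate drafter. Relative strength and efficiency sum to one, and the stable watermark attains this curve. Without causality, optimal speed and full model-agnostic evidence are attainable together.

The results have limits. The upper bounds hold for all models, but the converse assumes small independent logit errors, and the bounds meet only for long drafts. Present systems, which produce a few tokens per call, are outside this regime, and we report no experiments. We also count only target calls. Algorithm 2 may need on the order of $V^m$ draft probabilities per block, and its keys depend on the whole prefix, so it is not robust to edits. The exact curve for inaccurate drafters, and a cheap and robust version of Algorithm 2, remain open.

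## References

- Aaronson, S. (2023). Watermarking of large language models. Talk, Simons Institute.
- Bahri, D. and Wieting, J. (2024). A watermark for black-box language models. arXiv:2410.02099.
- Bavarian, M. et al. (2020). Optimality of correlated sampling strategies. *Theory of Computing*.
- Cardell, N. S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*.
- Chen, C. et al. (2023). Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- Chen, R. et al. (2026). TTMark: Pairwise distortion-free watermarking beyond single-token entropy. arXiv:2609.36372.
- Daliri, M., Musco, C. and Suresh, A. T. (2025). Coupling without communication and drafter-invariant speculative decoding. *ISIT*.
- Dathathri, S. et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature*.
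- Giboulot, E. and Furon, T. (2024). WaterMax: Breaking the LLM watermark detectability-robustness-quality trade-off. arXiv:2403.04808.
- Harremoës, P. and Topsøe, F. (2001). Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory*.
- He, W., Li, X., Shen, L., Su, W. and Long, Q. (2026). Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428.
- Hu, Z. and Huang, H. (2024a). Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. *NeurIPS*.
- Hu, Z. and Huang, H. (2024b). Accelerated speculative sampling based on tree Monte Carlo. *ICML*.
- Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Annals of Probability*.
- Kobus, S. and Gündüz, D. (2025). Speculative sampling via exponential races. arXiv preprint.
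- Kuditipudi, R. et al. (2024). Robust distortion-free watermarks for language models. *TMLR*.
- Lattimore, T. (2026). Refined detection for Gumbel watermarking. arXiv:2603.30017.
- Leviathan, Y., Kalman, M. and Matias, Y. (2023). Fast inference from transformers via speculative decoding. *ICML*.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Li, X. et al. (2026). textGrain: Entropy-calibrated watermarking for language model text. arXiv:2612.12290.
- Liu, Y., Wan, S., Gao, Z. and Gündüz, D. (2026). Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858.
- Pan, T. (2026). The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.
- Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*.
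- Sander, T., Fernandez, P. et al. (2026). TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613.
- Sun, Z. et al. (2023). SpecTr: Fast speculative decoding via optimal transport. *NeurIPS*.
- Sun, Z. et al. (2025). Block verification accelerates speculative decoding. *ICLR*.
- Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics*.

## A Related Work

**Speculative sampling.** Verification has been extended to several drafts (Sun et al., 2023) and to whole blocks (Sun et al., 2025; Hu and Huang, 2024b). Kobus and Gündüz (2025) and Pan (2026) relate the accepted length to information quantities. Our selection of the smallest label is in the spirit of the Poisson functional representation (Li and El Gamal, 2018). A decoder of maximal strength is a coupling without communication, whose worst-case single-token agreement was determined by Bavarian et al. (2020) and applied to LLMs by Daliri et al. (2025). Under that criterion, maximal strength at most doubles the rejection rate. Theorem 3.2(b) shows that its cost against an optimal verifier is unbounded.

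**Watermarking techniques.** Our starting point is the trade-off problem of Hu and Huang (2024a) and He et al. (2026). Liu et al. (2026) give a watermarkable multi-draft sampler. textGrain (Li et al., 2026) sets a budget on $\mathsf{WS}$ and runs block verification between the watermarked models, which is an instance of the setting of Section 3. TextSeal2 (Sander et al., 2026) keeps the acceptance rate of block verification by keying the drafts and never reusing a race, and Algorithm 2 shares both ideas. TextSeal2 also mixes keyed and private Gumbel noise, using a Gaussian copula. These works do not determine the optimal curve over all watermarks and samplers.

Watermarks on several tokens at once were studied by Giboulot and Furon (2024), Bahri and Wieting (2024) and Chen et al. (2026). Algorithm 2 moves this search to the drafter. Lattimore (2026) shows that token-level watermarks with model-agnostic detectors can fall far short of the entropy bound.

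**Probabilistic tools.** The first two identities in Lemma 3.1 are classical moment formulas for normalized stable variables (see Pitman and Yor, 1997). The converse adapts the Cramér–Rao argument. An unbiased watermark must follow small changes in the target on average, and the less randomness it leaves, the more sharply it must react to them.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $Y_P=\sum_aP(a)^{1/\alpha}Z_a$. Its Laplace transform is $\prod_ae^{-P(a)u^\alpha}=e^{-u^\alpha}$, so $Y_P$ has the law of $Z_a$ for every $P$. The logarithm of this variable is integrable. Differentiating the Laplace transform gives $\mathbb E[Z_ae^{-uZ_a}]=\alpha u^{\alpha-1}e^{-u^\alpha}$.

Use $1/Y=\int_0^\infty e^{-uY}du$ and $1/Y^2=\int_0^\infty ue^{-uY}du$. For $a\ne a'$,
$$\mathbb E\,p(a)=P(a)\int_0^\infty\alpha u^{\alpha-1}e^{-u^\alpha}du=P(a),$$
$$\mathbb E\,p(a)p(a')=P(a)P(a')\int_0^\infty\alpha^2u^{2\alpha-1}e^{-u^\alpha}du=\alpha P(a)P(a').$$
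Summing the second formula over $a\ne a'$ gives the diversity identity. Next,
$$\log\frac{p(a)}{q(a)}=\frac1\alpha\log\frac{P(a)}{Q(a)}-\log Y_P+\log Y_Q .$$
Average over $a\sim p$ and over $Z$. The last two terms cancel, which gives the divergence identity.

Finally, $\alpha\log Z_a=\alpha\log p(a)-\log P(a)+\alpha\log Y_P$. For $a\sim p$, its mean exceeds $\alpha\,\mathbb E\log Y_P$ by $\mathrm{Ent}(P)-\alpha\,\mathbb E\,\mathrm{Ent}(p)$. By concavity of entropy, this is at least $(1-\alpha)\mathrm{Ent}(P)$. ∎

### B.2 Proof of Theorem 3.1

**Lemma B.1.** Let $p$ and $q$ be language models with $\mathrm{KL}(p\|q)<\infty$, and let $J=\lceil n/K\rceil$. The output of Algorithm 1 has law $p$, and for every $\delta\in(0,1)$,
$$(h_k-\delta)\,\mathbb EN\le\mathrm{KL}(p\|q)+2J\log(4k/\delta).$$

*Proof.* We have $A(ya)=\min\{A(y)p(a\mid y),\,q(ya)\}$. Hence $A\le q$ and
$$B(y,a)=p(ya)\big(\rho(y)-\rho(ya)\big),\qquad B(y)=A(y)-\sum_aA(ya).$$

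Consider one draft. We claim that with probability $A(y)$, it extends $y$ and step 2 stops at $y$ or at a longer prefix. This is immediate for $y$ of full length. If it holds for all $ya$, then the scan reaches $y$ with probability
$$q(y)-\sum_aA(ya)=q(y)-A(y)+B(y).$$
It therefore stops at $y$ with probability $B(y)$, which proves the claim for $y$. Since $A(\emptyset)=1$, a proposal is always made.

Thus the pair (proposal, $U$) has density $p(ya)$ on $\rho(ya)<U<\rho(y)$. For $x$ of full length, it also has density $p(x)$ on $0<U<\rho(x)$. Equivalently, $U$ is uniform on $(0,1)$, and given $U$ the proposal is a sample from $p$, stopped when $\log(p/q)$ first exceeds $\log(1/U)$ or at full length.

Step 3 looks only at the labels. Given the past, call $j$ therefore draws a level $\xi_j$, distributed as the maximum of $k$ independent $\mathrm{Exp}(1)$ variables, and appends a sample from $p$ stopped at that level or at full length. A concatenation of samples cut at stopping times has law $p$. Every call appends a token, so $N\le n$.

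Let $\ell_j$ be the log-likelihood ratio of the piece appended in call $j$. Then
$$\mathbb E\sum_{j\le N}\ell_j=\mathrm{KL}(p\|q),\qquad \mathbb E\sum_{j\le N}\xi_j=h_k\,\mathbb EN .$$
The second identity holds because $\mathbb E\xi_j=h_k$ and the event $\{j\le N\}$ is determined before call $j$.

We have $\ell_j\ge\xi_j$ unless the piece has full length, which happens at most $J$ times. Given the past and $\xi_j$, the possible pieces form a prefix-free set, so $e^{-\ell_j}$ has mean at most $1$. Hence $e^{(\xi_j-\ell_j)/2}$ has mean at most $\mathbb Ee^{\xi_j/2}\le2k$ given the past. Applying Jensen's inequality to the at most $J$ nonzero terms gives
$$\sum_{j\le N}(\xi_j-\ell_j)_+\le2J\log\Big(1+\frac1J\sum_{j\le N}e^{(\xi_j-\ell_j)/2}\Big).$$
Taking expectations and using Jensen's inequality again,
$$h_k\,\mathbb EN-\mathrm{KL}(p\|q)\le2J\log\big(1+2k\,\mathbb EN/J\big).$$
The lemma follows from $\log(1+2kx)\le\log(2k)+\log(1+x)\le\log(4k/\delta)+\delta x/2$. ∎

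For the theorem, let $p$ and $q$ be the watermarked target and drafter. Keys at different contexts are independent, so Lemma 3.1 gives unbiasedness and relative strength $1-\alpha$. It also gives
$$\mathbb E\,\mathrm{KL}(p\|q)=\sum_v\mathbb E[p(v)]\;\mathbb E\,\mathrm{KL}(p_v\|q_v)=D/\alpha .$$
Apply Lemma B.1 for each key and average. ∎

### B.3 Proof of Theorem 3.2

Put $\nu=\mathbb EN+1$, which we may assume finite. Call a quantity $F_v$ *adapted* if it depends only on $\zeta$ and the errors at prefixes of $v$. Write $\bar F_v$ for its average over $\varepsilon_v$ alone.

By causality, $R_v$ is adapted, and the probability $R(v)$ of reaching $v$ does not depend on $\varepsilon_v$. So for bounded adapted $F$,
$$\mathbb E_{\rm tot}[F]=\mathbb E_{\rm tot}[\bar F]. \tag{6}$$

We first bound how much one call can correlate the text with the errors.

**Lemma B.2.** Let $L_v(a)\in[1/2,e^c]$ be adapted, with $\bar L_v(a)=1$ for all $v$ and $a$. Then
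$$\mathbb E_{\rm tot}\langle\log L,R\rangle\le(h_k+kc)\,\nu .$$

*Proof.* Since the sampler preserves the watermark, the left side equals $\mathbb E\sum_t\log L_{w_{<t}}(w_t)$. Add a final call that submits $w_{<n}$, and let every call reveal the errors at the contexts it evaluates.

Fix a call, and condition on the key, the private randomness and everything revealed earlier. The newly revealed contexts form a fixed forest with at most $k$ leaves. Their errors still have their original product law, and all strict ancestors of the roots are already revealed. The contexts of the final text that lie in this forest form a path starting at a root, or the empty path.

For a node $v$ of the forest, let $\Lambda(v)$ be the product of $L_u(a)$ over those edges $u\to ua$ on the path from its root to $v$ for which $u$ has exactly one child in the forest. A path has at most $k-1$ branching nodes and one last node. Hence the part of $\sum_t\log L_{w_{<t}}(w_t)$ that belongs to this call is at most $\max_v\log\Lambda(v)+kc$.

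Fix $x>1$, and let $\psi_j(y)=1-(1-y)_+^j$, which is concave on $[0,\infty)$. Suppose the subtree at $v$ has $j$ leaves. We claim that, given the errors at the strict ancestors of $v$, the probability that $\Lambda$ reaches $x$ in this subtree is at most $\psi_j(\Lambda(v)/x)$. This is trivial if $\Lambda(v)\ge x$ or if $v$ is a leaf. Otherwise we use induction.

- If $v$ has one child $va$, then $\Lambda(va)=\Lambda(v)L_v(a)$ has conditional mean $\Lambda(v)$. Jensen's inequality gives the claim.
- If $v$ has several children, they all have the value $\Lambda(v)$. Given also $\varepsilon_v$, their subtrees are independent. The claim follows from $1-\prod_i(1-\psi_{j_i})=\psi_{\sum_ij_i}$.

Combining the roots in the same way gives
$$\mathbb E\max_v\log\Lambda(v)\le\int_0^\infty\psi_k(e^{-z})\,dz=h_k .$$
Whether a call is made is determined by the earlier history. Summing over the $N+1$ calls proves the lemma. ∎

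We apply this bound twice. The first application shows that a fast sampler forces $R_v$ to be close to $\bar R_v$. The second uses unbiasedness. Define, with $0/0=0$,
$$\Delta=\mathbb E_{\rm tot}\sum_a\frac{(R(a)-\bar R(a))^2}{R(a)+\bar R(a)}\ \ge\ \frac12\,\mathbb E_{\rm tot}\|R-\bar R\|_2^2 .$$

**Lemma B.3.** We have $\Delta\le12k\nu$. Further, let $\Gamma_v$ be nonrandom matrices such that the entries of $f_v=\Gamma_v\varepsilon_v$ lie in $[-\beta,\beta]$. Then for $0<\lambda\le1/(4\beta)$,
$$(h_k+2k\beta\lambda)\,\nu\ \ge\ \lambda\,\mathbb E_{\rm tot}\langle f,P\rangle-\frac{\lambda^2}{2(1-2\beta\lambda)}\Big(\sqrt{\mathbb E_{\rm tot}\mathrm{tr}(\Gamma^\top\Sigma(\bar R)\Gamma)}+2\beta\sqrt\Delta\Big)^2 . \tag{7}$$

*Proof.* We use $\log(1+x)\ge x-x^2/(2(1-y))$ for $|x|\le y<1$.

Let $u=(R-\bar R)/(R+\bar R)$ coordinatewise, and take $L=1+(u-\bar u)/4\in[1/2,3/2]$. By (6), both $\mathbb E_{\rm tot}\langle\bar u,R\rangle$ and $\mathbb E_{\rm tot}\langle u,\bar R\rangle$ equal $\mathbb E_{\rm tot}\langle\bar u,\bar R\rangle$. Therefore
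$$\mathbb E_{\rm tot}\langle u-\bar u,R\rangle=\mathbb E_{\rm tot}\langle u,R-\bar R\rangle=\Delta .$$
By (6) and Jensen's inequality, $\mathbb E_{\rm tot}\langle\bar u^2,R\rangle\le\mathbb E_{\rm tot}\langle u^2,\bar R\rangle$. Therefore
$$\mathbb E_{\rm tot}\langle(u-\bar u)^2,R\rangle\le2\,\mathbb E_{\rm tot}\langle u^2,R+\bar R\rangle=2\Delta .$$
Lemma B.2 with $c=1/2$ gives $\Delta/4-\Delta/8\le3k\nu/2$, which is the first claim.

Now let $X(a)=f(a)-\langle f,\bar R\rangle$. Then $|X|\le2\beta$ and $\bar X=0$. Take $L=1+\lambda X$ and $c=2\beta\lambda$. By (6), $\mathbb E_{\rm tot}\langle f,\bar R\rangle=0$. Given the errors, the text has law $P$ by unbiasedness. Hence
$$\mathbb E_{\rm tot}\langle X,R\rangle=\mathbb E\sum_tf_{w_{<t}}(w_t)=\mathbb E_{\rm tot}\langle f,P\rangle .$$

For the second moment, put $M_1=\mathbb E_{\rm tot}\langle X^2,R\rangle$ and $M_0=\mathbb E_{\rm tot}\langle X^2,\bar R\rangle$. Since $\varepsilon_v$ has identity covariance, (6) gives $M_0=\mathbb E_{\rm tot}\mathrm{tr}(\Gamma^\top\Sigma(\bar R)\Gamma)$. By the Cauchy–Schwarz inequality,
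$$|M_1-M_0|\le\sqrt{\Delta\;\mathbb E_{\rm tot}\langle X^4,R+\bar R\rangle}\le2\beta\sqrt\Delta\,\big(\sqrt{M_1}+\sqrt{M_0}\big).$$
Thus $\sqrt{M_1}\le\sqrt{M_0}+2\beta\sqrt\Delta$, and Lemma B.2 gives (7). ∎

*Proof of the theorem.* For $0\le u\le\sigma$, let $P^u_v\propto Q_ve^{u\varepsilon_v}$. Differentiating in $u$ gives, at each context,
$$\langle\varepsilon,P-Q\rangle=\int_0^\sigma\mathrm{Var}_{P^u}(\varepsilon)\,du,\qquad\mathrm{KL}(P\|Q)=\int_0^\sigma u\,\mathrm{Var}_{P^u}(\varepsilon)\,du .$$
Both $\mathrm{Var}_R(\varepsilon)$ and $G(R)$ are nonnegative combinations of products $R(a)R(a')$. Replacing $P^u$ by $Q$ therefore changes them by a factor of at most $e^{4b\sigma}$. Averaged over $\varepsilon_v$, the quantity $\langle\varepsilon,Q\rangle$ is $0$ and $\mathrm{Var}_Q(\varepsilon)$ is $G(Q)$. With $\mathcal G=\mathbb E_{\rm tot}[G(Q)]$, we obtain from (6) that
$$\mathbb E_{\rm tot}\langle\varepsilon,P\rangle=(1+O(\sigma))\,\sigma\mathcal G,\qquad D=(1+O(\sigma))\,\frac{\sigma^2\mathcal G}2,\qquad\mathbb E_{\rm tot}[G(P)]=(1+O(\sigma))\,\mathcal G . \tag{8}$$
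Here and below, implied constants depend only on $k$, $b$ and $s$.

We use (7) with $\Gamma=I$ and $\beta=b\ge1$. Let $\alpha=1-s$. By (6),
$$\mathbb E_{\rm tot}\mathrm{tr}\,\Sigma(\bar R)=\mathbb E_{\rm tot}[G(R)]+\mathbb E_{\rm tot}\|R-\bar R\|_2^2\le(1+O(\sigma))\,\alpha\mathcal G+2\Delta . \tag{9}$$

(a) If $\nu\ge D/\alpha$, there is nothing to prove. Otherwise $\Delta\le12k\nu=O(\sigma^2\mathcal G)$, so the squared bracket in (7) is at most $(1+O(\sigma))\alpha\mathcal G$. Taking $\lambda=\sigma/\alpha$ gives
$$(h_k+O(\sigma))\,\nu\ge(1-O(\sigma))\frac{\sigma^2\mathcal G}\alpha-(1+O(\sigma))\frac{\sigma^2\mathcal G}{2\alpha}=(1-O(\sigma))\frac D\alpha .$$

(b) Now $\alpha=0$, so by (9) the squared bracket is at most $16b^2\Delta$. Taking $\lambda=1/(4b)$ gives
$$\frac{3k\nu}2\ge\frac{\mathbb E_{\rm tot}\langle\varepsilon,P\rangle}{4b}-12k\nu .$$
By (8), $\nu\ge D/(C\sigma)$.

Under pseudorandom acceptance with lookahead $n$, every call except possibly the last ends in a rejection. Hence $\mathbb EN\le1+\mathbb E_{\rm tot}[\mathrm{TV}(P,Q)]$. Since $|\varepsilon(a)-\langle\varepsilon,P^u\rangle|\le2b(1-P^u(a))$, we have $\mathrm{TV}(P,Q)\le b\int_0^\sigma G(P^u)\,du$ at each context. The total is $O(\sigma\mathcal G)=O(D/\sigma)$. ∎

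### B.4 Proof of Theorem 3.3

Fix a distribution $P_0$ and a vector $f$. Define the tilt $T_tR\propto Re^{tf}$, and put $P_t=T_tP_0$ and $R_t=\mathcal S(P_t,\zeta)$. Then
$$\mathrm{KL}(R_{t+h}\|T_{h/\alpha}R_t)=\mathrm{KL}(R_{t+h}\|R_t)-\frac h\alpha\langle f,R_{t+h}\rangle+\log\langle e^{hf/\alpha},R_t\rangle .$$
Take expectations, use the hypothesis and unbiasedness, and expand in $h$. Uniformly in $t$,
$$0\le\mathbb E\,\mathrm{KL}(R_{t+h}\|T_{h/\alpha}R_t)\le\frac{h^2}{2\alpha^2}\big(\mathbb E\,\mathrm{Var}_{R_t}f-\alpha\,\mathrm{Var}_{P_t}f\big)+O(h^3). \tag{10}$$
So the matrix $\mathbb E\,\Sigma(\mathcal S(P,\zeta))-\alpha\Sigma(P)$ is positive semidefinite for every $P$. Taking its trace proves the inequality.

If equality holds for every $P$, this matrix is always zero. Then (10) and Pinsker's inequality give $\mathbb E\|R_{t+h}-T_{h/\alpha}R_t\|_1=O(h^{3/2})$. The maps $T_u$ for $0\le u\le1/\alpha$ are uniformly Lipschitz, and $T_uT_{u'}=T_{u+u'}$. Telescoping over $1/h$ steps gives $\mathbb E\|R_1-T_{1/\alpha}R_0\|_1=O(h^{1/2})$. Hence $R_1=T_{1/\alpha}R_0$ almost surely.

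Take $P_0$ uniform and $f=\log P$, and write $Y=\mathcal S(P_0,\zeta)$. We have shown that for each $P$, almost surely,
$$\mathcal S(P,\zeta)(a)\propto P(a)^{1/\alpha}\,Y(a).$$
By unbiasedness, the gradient of $\theta\mapsto\mathbb E\log\langle e^\theta,Y\rangle$ is the distribution proportional to $e^{\alpha\theta}$. This function vanishes at $0$, so it is determined by $\alpha$. Substituting $e^\theta=1+y$, the Taylor coefficients of $\mathbb E\log(1+\langle y,Y\rangle)$ determine all moments of the bounded vector $Y$, and hence its law. The stable decoder satisfies the same hypotheses, so it has the same representation with the same law of $Y$. ∎

### B.5 Proof of Theorem 3.4

By completing the square, the left side of the constraint in (3) equals
$$\sup_\Gamma\ \mathbb E\big[2\,\mathrm{tr}(\Gamma^\top\Sigma(Q))-\mathrm{tr}(\Gamma^\top\Sigma(R)\Gamma)\big], \tag{11}$$
where the matrix $\Gamma$ may depend on $Q$. The feasible laws therefore form a compact convex set, which contains $R=Q$. The objective $\mathbb E\,\mathrm{Ent}(Q)-\mathbb E\,\mathrm{Ent}(R)$ is continuous, so the maximum is attained.

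*Converse.* Take watermarks and samplers with limiting efficiency at least $r$. By (8),
$$h_k\nu\le(1+o(1))\,\frac{n\sigma^2\,\mathbb E\,G(Q)}{2r},$$
and so $\Delta=o(n)$. Pass to a subsequence along which the law of $(Q_v,R_v)$ at a uniformly random position of the text converges to that of a pair $(Q,R)$. Since $\Delta=o(n)$, the law of $(Q_v,\bar R_v)$ has the same limit. Unbiasedness and $P_v=Q_v+O(\sigma)$ give $\mathbb E[R\mid Q]=Q$. Continuity of entropy then gives $\mathsf{WS}/n\to\mathbb E\,\mathrm{KL}(R\|Q)$.

Apply (7) with $\Gamma_v=\Gamma(Q_v)$ and $\lambda=\sigma$, using
$$P_v=Q_v+\sigma\,\Sigma(Q_v)\varepsilon_v+O(\sigma^2). \tag{12}$$
Divide by $n\sigma^2/2$ and pass to the limit. The expectation in (11) is then at most $\mathbb E\,G(Q)/r$ for every $\Gamma$. Thus $(Q,R)$ is feasible, and the limit of $\mathsf{WS}/n$ is at most $L(r)$.

*Achievability.* Take an optimal pair $(Q,R)$. At each context, independently, let the key be a distribution $q_v$ drawn from the law of $R$ given $Q=Q_v$. If $\pi(Q_v)=0$, let $q_v=Q_v$. Define
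$$g_v=\bar\Sigma^{-1}(P_v-Q_v),\qquad p_v=q_v+\Sigma(q_v)g_v .$$
Coordinatewise, $p_v(a)=q_v(a)(1+g_v(a)-\langle g_v,q_v\rangle)$, which is a distribution when $\|g_v\|_\infty\le1/2$. This holds under (1) for small $\sigma$. For targets where it fails, set $p_v=P_v$.

The watermark $p$ is causal, and it is unbiased because $\mathbb E_\zeta p_v=Q_v+\bar\Sigma g_v=P_v$. Since $p_v=q_v+O(\sigma)$, we have $\mathsf{WS}/n\to L(r)$. Also
$$\mathbb E_\zeta\mathrm{KL}(p_v\|q_v)=\tfrac12\,(P_v-Q_v)^\top\bar\Sigma^{-1}(P_v-Q_v)+O(\sigma^3).$$
By (12) and the constraint in (3), $\mathbb E\,\mathrm{KL}(p\|q)\le(1+o(1))D/r$. Lemma B.1 with $K=n$ and $\delta=1/D$ gives limiting efficiency at least $r$.

*Part (a).* Taking $\Gamma=I/r$ in (11) shows that every feasible pair satisfies
$$\mathbb E\,G(R)\ge r\,\mathbb E\,G(Q). \tag{13}$$
For $r=1$, strict concavity of $G$ forces $R=Q$, so $L(1)=0$. For general $r$, let $R=Q$ with probability $r$, and otherwise let $R$ be the point mass at a token drawn from $Q$. Then $\bar\Sigma=r\Sigma(Q)$, so this pair is feasible. Its objective value is $(1-r)\,\mathbb E\,\mathrm{Ent}(Q)$.

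*Part (b).* Let $\Phi$ be the convex increasing function that interpolates linearly between the points $(1-1/j,\log j)$, $j\ge1$. Harremoës and Topsøe (2001) proved that $\mathrm{Ent}(R)\ge\Phi(G(R))$ for every distribution $R$. By (13) and Jensen's inequality,
$$L(r)\le\log V-\Phi\big(r(1-1/V)\big).$$
For equality, let $R$ be uniform on a uniformly random subset of size $j$ or $j+1$. Choose $j$ and the probabilities of the two sizes so that $\mathbb E\,G(R)=rG(Q)$. By symmetry $\bar\Sigma=r\Sigma(Q)$, so this pair is feasible, and it attains the bound. ∎

## C Proof of Theorem 4.1

(a) In the race at $v$, the winner has law $Q(\cdot\mid v)$. The winning time $T_v=\min_x\zeta_{v,x}/Q(x\mid v)$ is $\mathrm{Exp}(1)$ and independent of the winner. Different races are independent. Algorithm 2 reads each winner at most once and never reads a winning time. So every draft has the correct conditional law given the past, and the whole run has the law of the base sampler. The times $T_v$ are independent of the run and of all the winners.

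(b) Since $\int_0^1u^{-1}(1+\log(1/u))^{-2}du=1$, each factor in (5) has mean at most $1$. For a fixed text, the factors are independent.

(c) Call a block $(v,x)$ of the final text *won* if a race was run at $v$ and its winner was $x$. Otherwise call it *lost*. At most $(k+1)N$ blocks are lost:

- If no race was run at $v$, then no draft was ever extended at $v$. The first token of $x$ is then the further token of some call. This accounts for at most $N$ blocks.
- If a race was run at $v$ with a different winner, the draft that ran it agrees with the final text through $v$, and then ends or leaves the final text within this block. Each draft does so at most once. This accounts for at most $kN$ blocks.

Write $\log_+=\max(\log,0)$, and let $Y=\sum_{(v,x)}\log_+(1/\zeta_{v,x})$, summed over the blocks of the text. For a won block, $\zeta_{v,x}=Q(x\mid v)T_v$. Since $\mathbb E\log(1/T_v)\ge0$, the independence in (a) gives
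$$\mathbb EY\ge\mathbb E\sum_{\text{won}}\log\frac1{Q(x\mid v)} .$$

Abbreviate $P=P(x\mid v)$ and $Q=Q(x\mid v)$. Checking the two cases shows that every block satisfies
$$\mathbf 1_{\rm won}\log\frac1Q\ \ge\ \log\frac1P-\mathbf 1_{\rm lost}\,m\log V-\log_+\frac QP-\log_+\frac{V^{-m}}P .$$
Given $v$, the block has law $P(\cdot\mid v)$, and $\log_+z\le z/2$. So each of the last two terms has mean at most $1/2$. With $H=\mathbb E_{\rm tot}[\mathrm{Ent}(P)]$, summing over the $n/m$ blocks gives
$$\mathbb EY\ge H-(k+1)\,m\log V\cdot\mathbb EN-n/m .$$

For $y\ge0$, concavity of the logarithm gives $2\log(1+y)\le(1+y)/m+2\log(2m)-2$. It follows that for all $u>0$,
$$\log\varphi(u)\ge(1-1/m)\log_+(1/u)-2\log(2m).$$
Therefore $\mathbb E\log e\ge(1-1/m)\,\mathbb EY-2(n/m)\log(2m)$. Substituting the bound on $\mathbb EY$ and using $H\le n\log V$ proves (c). ∎
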